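# Abstract Cut Packing of Bounded Rank from Integer Feasibility Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The known algorithms for the lattice polyhedra of Hoffman and Schwartz either manipulate the lattice or query the polyhedron at fractional points. We show that neither is needed when the rank function is bounded. Suppose that a covering lattice polyhedron on $m$ elements has all ranks at most $k$, and that we may only ask whether an integer vector is feasible. Then we can separate, optimize, and find an optimal fractional cut packing in time $m^{O(k^2)}$ times a polynomial in the input size. The lattice need not be distributive and may have exponential size.

The case $k=1$ solves shortest path, minimum cut and maximum fractional flow in every abstract network, without access to the order of the elements on a path. It also gives polynomial algorithms for $T$-joins, dijoins, arborescences, and odd cycle covers of weakly bipartite graphs, when the graph is hidden behind such a test. For general totally dual integral 0/1 covering systems we prove a lower bound of $2^{m/2}-1$ tests, and an upper bound polynomial in $m$, $k$ and the number of constraints. Lattice polyhedra of unbounded rank remain open.

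## 1 Introduction

### 1.1 Overview

An integral polyhedron is determined by its integer points. In combinatorial optimization, testing an integer point is often much easier than testing a fractional one. Testing whether a set of arcs contains an $s$-$t$ path is a graph search, while the fractional test is a minimum cut problem. We ask when the easy test already suffices for optimization.

Lattice polyhedra [HS78] are among the most general classes of totally dual integral (TDI) systems. McCormick and Peis [MP11] view their dual programs as Weighted Abstract Cut Packing (WACP), and give a primal-dual algorithm whose primal iterates are integral. Their algorithm receives violated cuts from an oracle, uncrosses them, and extends chains in the lattice. Frank's earlier algorithm for monotone ranks [Fr99] asks for extreme elements of sublattices.

The situation is similar for Hoffman's abstract networks [Hoff74]. McCormick's maximum flow algorithm [Mc96] and Matuschke's shortest path algorithm [Mat22] use an oracle that returns a path *together with its order*. The ellipsoid method [GLS88] needs no order, but it asks about fractional points.

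Yes/no oracles of this kind have been studied for related problems. For clutters, the test is called the filter oracle. With it, non-idealness has short certificates [Sey90], but deciding idealness takes exponentially many calls [ACGT22]. A minimum weight member can be found in time polynomial in the *number of members* [EFMS26], which is exponential for paths. Oracles that conceal the two matroids of a matroid intersection problem are studied in [BKYY22, BBKYY24, Oki26].

Our main result, Theorem 3.1, is that **for every fixed bound on the ranks, integer feasibility tests alone give polynomial separation and optimization over covering lattice polyhedra.** The lattice appears only in the analysis. The algorithm uses the ellipsoid method as a subroutine, so it is not combinatorial, and the cut packing it returns may be fractional.

The main step is a locality theorem, Theorem 4.4. At an integer point we need only consider directions that decrease at most $k$ elements. For these, every augmentation splits into pieces that each involve at most $2k$ known solutions. On so few solutions the relevant constraints can be listed. The proof combines a digraph representation of modular columns, in the spirit of Fujishige and Peis [FP12], with the median argument of Baker and Pixley [BP75].

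Section 5 applies the theorem to abstract networks and to other ideal clutters. Section 6 shows that total dual integrality alone does not give a polynomial bound.

### 1.2 The Model

Let $E$ be a set of $m\ge2$ elements and $(\mathcal L,\preceq,\wedge,\vee)$ a finite lattice. Each $D\in\mathcal L$ is called a *cut* and carries a subset of $E$, also written $D$. We write $x(D)=\sum_{e\in D}x_e$, and $\chi_S$ for the incidence vector of $S$.

**Definition 1.1** ([HS78]). Suppose that $r:\mathcal L\to\mathbb Z_+$ is supermodular and that

- **(C1)** $D\preceq D'\preceq D''$ implies $D\cap D''\subseteq D'$, and
- **(C2)** $(D\vee D')\cup(D\wedge D')\subseteq D\cup D'$ for all $D,D'\in\mathcal L$.

Then $P=\{x\in\mathbb R^E_+ : x(D)\ge r(D)\ \text{for all } D\in\mathcal L\}$ is a (covering) *lattice polyhedron*.

We assume that $P\neq\emptyset$. For $c\in\mathbb Z^E_+$ the two programs are

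$$\text{(P)}\ \ \min\{c^Tx : x\in P\},\qquad\quad \text{(D)}\ \ \max\Big\{\sum_D r(D)y_D : \sum_D y_D\chi_D\le c,\ y\ge0\Big\}.$$

**Example 1.2.** Take the $s$-$t$ cuts of a digraph, ordered by their source sides, and $r\equiv k$. An integer vector is feasible when, used as capacities, it admits a flow of value $k$. Optimizing over $P\cap[0,1]^E$ finds $k$ arc-disjoint paths of least cost. In our model the algorithm knows the names of the arcs but not their ends.

## 2 Preliminaries

Conditions (C1) and (C2) imply

$$\chi_{D\vee D'}+\chi_{D\wedge D'}\le\chi_D+\chi_{D'}.\tag{Sub}$$

An element $e$ is *modular* on a sublattice if (Sub) holds there with equality in coordinate $e$. We adjoin to $\mathcal L$ a new bottom and a new top, both carrying the empty set and rank $0$. This preserves the axioms and $P$.

For $v\in P$, the function $v(D)-r(D)$ is nonnegative and submodular. Hence the *tight* cuts $\mathcal T(v)=\{D: v(D)=r(D)\}$ form a sublattice, and every $e$ with $v_e>0$ is modular on it. The tangent cone of $P$ at $v$ is

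$$C(v)=\{d : d(D)\ge0 \text{ for } D\in\mathcal T(v),\ \ d_e\ge0\text{ whenever }v_e=0\}.$$

We use two published results.

**Fact 2.1** ([HS78]; see [Sch03, Ch. 60]). The intersection of a lattice polyhedron with a box whose bounds are integer or infinite has only integer vertices.

**Fact 2.2** ([GLS88, §§6.3–6.5]). For rational polyhedra with a known bound on the facet complexity, exact separation and exact optimization are equivalent in oracle-polynomial time. Both reduce to membership if an interior point is given. One can also find an optimal vertex when there is one, and, in the full-dimensional case, an optimal dual solution supported on facets.

### 2.1 Accessing the Polyhedron via Feasibility Tests

The algorithm is given $E$, an integer $k\ge1$ with $r\le k$, and the following oracle.

> $\mathcal F(x)$: given $x\in\mathbb Z^E_+$, answers whether $x\in P$.

We call each use of $\mathcal F$ a *test*, and charge it one step. A negative answer comes with no violated cut.

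### 2.2 The Ports of a Modular Element

In a digraph, an arc belongs to a cut when its tail is on the source side and its head is not. The next lemma gives every modular element such a tail and head.

Let $\mathcal S$ be a sublattice on which $e$ is modular, and suppose that some cut of $\mathcal S$ contains $e$. These cuts form a sublattice; let $a$ and $b$ be its least and greatest members. The *ports* of $e$ on $\mathcal S$ are the 0/1 functions

$$e^s(D)=[\,D\succeq a\,],\qquad e^t(D)=[\,D\not\preceq b\,]\qquad(D\in\mathcal S).$$

**Lemma 2.3.**

1. $e^s(D)-e^t(D)=[\,e\in D\,]$ for all $D\in\mathcal S$.
2. Both ports are lattice homomorphisms from $\mathcal S$ to $\{0,1\}$.
3. Let $D\preceq C\preceq D'$ with $D,D'\in\mathcal S$ and $C\in\mathcal L$. If each port has the same value at $D$ as at $D'$, then $e\in C$ if and only if $e\in D$.

*Proof.* By (C1), $e\in D$ if and only if $a\preceq D\preceq b$. If $e\notin D$, modularity puts $e$ in $D\vee a$ or in $D\wedge a$. Then $D\preceq b$ or $D\succeq a$, respectively. So exactly one of these two relations holds, and (1) follows.

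Both ports are monotone. By definition $e^s$ preserves meets and $e^t$ preserves joins. If $e^s(D)=e^s(D')=0$, then both cuts avoid $e$ and lie below $b$. The same holds for their join, so $e^s(D\vee D')=0$. The argument for $e^t$ and meets is symmetric. This proves (2).

For (3), if $e\in D$ then $e\in D'$, and so $e\in C$. Otherwise $e$ lies in neither cut, and $a\preceq D$ or $D'\preceq b$. Then $e\in C$ would contradict (C1) on $a\preceq D\preceq C$ or on $C\preceq D'\preceq b$. ∎

## 3 Outer Framework of the Algorithm

**Theorem 3.1.** Let $P$ be a covering lattice polyhedron with $r\le k$, given by $\mathcal F$. Each of the following can be done deterministically in time $m^{O(k^2)}$ times a polynomial in the encoding length of the numerical input:

1. decide whether a rational vector lies in $P$, and separate it if not;
2. find an integer optimal solution of (P), also subject to integer lower and upper bounds on $x$;
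3. find an optimal, possibly fractional, solution of (D), with its cuts given as subsets of $E$.

For (P) without bounds, the number of tests is $m^{O(k^2)}$ independently of $c$.

**Idea of the algorithm.** We move from one integer point to a better one. To do so at $v$, it suffices to decide membership in $C(v)$. A tight cut contains at most $k$ elements of $\operatorname{supp}v$, so this reduces to directions with at most $k$ negative entries. We call this the *restricted problem*. Section 4 proves the following theorem, which needs no bound on $r$.

**Theorem 3.2.** Let $P$ be any covering lattice polyhedron given by $\mathcal F$, let $v\in P$ be integer, and let $u\in\mathbb Q^E$ have at most $k$ negative entries. We can decide whether $u\in C(v)$ in time $m^{O(k^2)}$ times a polynomial in the encoding lengths of $u$ and $v$.

### 3.1 Detailed Algorithm

Let $P_k=P\cap[0,k]^E$. This polytope has integer vertices and contains $k\chi_E$, which is our starting point. In this subsection and the next, the entries of $c$ may have any sign.

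**Membership in $C(v)$.** Given $d$, let $N$ be the set of its negative coordinates. For $R\subseteq N$, obtain $d^R$ from $d$ by setting the coordinates in $N\setminus R$ to zero. We claim that

$$d\in C(v)\iff d^R\in C(v)\ \text{ for all } R\subseteq N \text{ with } |R|\le k.$$

The forward implication holds because $d^R\ge d$. For the converse, the singletons $R$ show that $N\subseteq\operatorname{supp}v$. If $D$ is tight, then $R=D\cap N$ has at most $v(D)=r(D)\le k$ elements, and $d(D)=d^R(D)\ge0$.

Thus Theorem 3.2 decides membership in $C(v)$. As $\chi_E$ is an interior point, Fact 2.2 gives separation for $C(v)$.

**General step.** Let $v\in P_k$ be integer. Minimize $c^Td$ over the $d\in C(v)$ with $v+d\in[0,k]^E$. If the minimum is zero, $v$ is optimal over $P_k$.

Otherwise let $d^*$ be a minimizer, and let $Q$ be the box with opposite corners $v$ and $v+\operatorname{sign}(d^*)$. The tangent cone of $P\cap Q$ at $v$ is $C(v)$ intersected with sign constraints. On this cone $\|d\|_1$ is linear. Find a vertex $d$ of the slice $\|d\|_1=1$ that minimizes $c^Td$.

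Then $c^Td<0$, and $d$ is the direction of an edge of $P\cap Q$. By Fact 2.1 this edge ends at another corner of $Q$, namely $v+\operatorname{sign}(d)$. Move to that point.

### 3.2 Polynomial Algorithm via Scaling

*Proof of Theorem 3.1.* We use bit scaling as in [SWZ95]. Optimize successively for $c^j=\lfloor c/2^j\rfloor$, starting with a $j$ for which $c^j\in\{0,-1\}^E$ and ending with $j=0$. Since $c^{j-1}-2c^j\in\{0,1\}^E$, each phase starts within $km$ of its optimum. So it takes at most $km$ general steps.

This optimizes any linear function over $P_k$, and hence decides membership in $P_k$. A vector $x\ge0$ lies in $P$ if and only if its truncation $(\min\{x_e,k\})_{e\in E}$ lies in $P_k$. The vector $(k+1)\chi_E$ is interior to $P$. Facts 2.1 and 2.2 now give (1)–(3). For (3), note that each facet of $P$ comes from a cut or a nonnegativity constraint.

Finally, (P) has an optimum in $P_k$. By [FT87] we can replace $c$ with an integer vector of encoding length polynomial in $m$ and $\log k$ that orders the integer points of $[0,k]^E$ in the same way. ∎

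## 4 Solving the Restricted Problem

We now prove Theorem 3.2. Write $\mathcal T=\mathcal T(v)$, and let $R$ be the set of negative coordinates of $u$. If $R\not\subseteq\operatorname{supp}v$, we reject. An element $g\in R$ lies in no tight cut exactly when $v-\chi_g\in P$. In that case we set $u_g=0$ and remove $g$ from $R$, which does not change the answer. If $R$ is now empty, we accept.

Call the remaining elements of $R$ *hubs*. Every hub is modular on $\mathcal T$ and lies in a cut of $\mathcal T$. Scale $u$ so that $u\ge-\chi_R$. We must decide whether $u$ lies in

$$K=\{d: d(D)\ge0\text{ for }D\in\mathcal T,\ \ d_e\ge0\text{ for }e\notin R\}.$$

For an integer $\beta\ge1$, the set $\{d\in K: d\ge-\beta\chi_R\}$ is a translate of the lattice polyhedron on $\mathcal T$ with the modular rank function $\beta|D\cap R|$. So Fact 2.1 applies to it.

A *route* is an integer vector $Z\in K$ with $-\chi_R\le Z\le k\chi_E$ such that every non-hub in $\operatorname{supp}Z$ lies in a cut $D\in\mathcal T$ with $Z(D)=0$. We try to find a nonnegative combination of routes that lies below $u$. The outline is as follows.

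- **Step 1:** Describe explicitly certain parts of $K$, called windows.
- **Step 2:** Round any point of a window to routes.
- **Step 3:** Show that an augmentation splits among windows spanned by at most $2k$ routes each.
- **Step 4:** Optimize over these windows, update the routes, and repeat.

### 4.1 Step 1: Describing the Windows

Call $Y\subseteq E$ *valid* if $d(Y)\ge0$ for all $d\in K$.

**Lemma 4.1.** The validity of $Y$ can be decided with at most $(m+1)^{k-1}$ tests.

*Proof.* We claim that $Y$ is not valid if and only if $v+d\in P$ for some integer $d\ge-\chi_R$ with $d(Y)<0$ and $d_e=k$ for all $e\notin Y$. Such a $d$ lies in $K$, which gives one direction.

Conversely, suppose that $d'\in K$ has $d'(Y)<0$. For small $\eta>0$, the point $v+\eta d'$ lies in $\{x\in P:x\ge v-\chi_R\}$. By Fact 2.1 this polyhedron contains an integer point $v+d$ with $d(Y)<0$. Reset $d_e=k$ outside $Y$. Cuts contained in $Y$ are unaffected, and every other cut has $d(D)\ge k-|R|\ge0$. So $v+d$ is still feasible.

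On $Y$, the vector $d+\chi_R$ is nonnegative, integer, and has sum at most $k-1$. There are at most $(m+1)^{k-1}$ such vectors. ∎

Put $B=4k+3$ and

$$H=\{d\in K: -B\chi_R\le d\le kB\chi_E\}.$$

For $U\subseteq E\setminus R$, the *window* of $U$ is

$$H_U=\{d\in H: d_e\ge1\text{ for }e\in U,\ \ d_e=0\text{ for }e\notin U\cup R\}.$$

Let $\mathcal Y(U)$ be the family of valid sets that contain $E\setminus(U\cup R)$ and have at most $kB$ elements in $U$. By Lemma 4.1 we can list $\mathcal Y(U)$ in time $m^{O(k^2)}$.

**Lemma 4.2.** Suppose that $d$ satisfies the coordinate bounds of $H_U$, and that $D\in\mathcal T$ has $d(D)\le0$. Then $Y=D\cup(E\setminus(U\cup R))$ belongs to $\mathcal Y(U)$, and $d(Y)=d(D)$.

*Proof.* The set $Y$ is valid because non-hub coordinates are nonnegative on $K$. Also $0\ge d(D)\ge|D\cap U|-kB$, and $d$ vanishes on $Y\setminus D$. ∎

So $H_U$ is described by its coordinate bounds and the inequalities $d(Y)\ge0$ for $Y\in\mathcal Y(U)$. Every integer point of $H$ lies in the window of its own non-hub support. We can therefore decide whether an integer vector lies in $H$. If it does, we can also list equations for the affine hull of its minimal face.

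### 4.2 Step 2: Rounding to Routes

**Lemma 4.3.** Given a rational $d\in H_U$, we can find at most $m+1$ routes that have a nonnegative combination lying below $d$. The time is $m^{O(k^2)}$ times a polynomial in the encoding length of $d$.

*Proof.* We maintain at most $m+1$ integer points of $H$ whose convex hull contains $d$. Initially these are vertices of the explicit polytope $H_U$, which are integer by Fact 2.1.

Let $p$ be one of the points, and suppose that it is not a vertex of $H$. Let $F$ be its minimal face. Compute a primitive integer vector $z\neq0$ parallel to $F$ with inclusion-minimal support. By minimality,

$$F\cap(p+\mathbb Rz)=\{p'\in F: p'_e=p_e\text{ for all }e\notin\operatorname{supp}z\}.$$

The right side is a face of the intersection of $H$ with an integer box. So this segment has integer endpoints. They lie in proper faces of $F$. We find them by checking $p+tz\in H$ for the integers $t$ with $|t|\le(k+1)B$.

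In each round, replace every non-vertex by its two endpoints. Then use linear programming to select at most $m+1$ of the points whose convex hull contains $d$. After at most $m$ rounds all the points are vertices of $H$.

By Fact 2.1 the polytope $H/B$ has integer vertices. So dividing the points by $B$ gives integer vectors $Z\in K$ with $-\chi_R\le Z\le k\chi_E$. In each of them, lower non-hub coordinates one unit at a time while staying in $K$. When no coordinate can be lowered, $Z$ is a route. ∎

### 4.3 Step 3: Localizing an Augmentation

**Theorem 4.4.** Let $Z_1,\dots,Z_n$ be routes with $n\le m$, and let $W\subseteq E$. For $I\subseteq\{1,\dots,n\}$ put

$$\mathcal T[I]=\{D\in\mathcal T: D\cap W=\emptyset,\ \ Z_i(D)=0\text{ for all }i\in I\}.$$

Suppose that no cut of $\mathcal T[\{1,\dots,n\}]$ contains a hub. Then there are vectors $d_j$ and index sets $I_j$ with $|I_j|\le2k$ such that

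1. $\sum_jd_j=-\chi_R$ and $\sum_j\|d_j\|_1\le4km^3$;
2. $\operatorname{supp}d_j\subseteq R\cup\bigcup_{i\in I_j}\operatorname{supp}Z_i$;
3. $d_j(D)\ge0$ for all $D\in\mathcal T[I_j]$.

The algorithm never computes the objects in this subsection.

Put $Z_0=0$, and let $\mathcal T_i=\{D\in\mathcal T:Z_i(D)=0\}$ for $0\le i\le n$. The function $Z_i(D)$ is nonnegative on $\mathcal T$. It is also submodular there, because its only negative coefficients belong to hubs. So $\mathcal T_i$ is a sublattice, and every element of $\operatorname{supp}Z_i$ is modular on it.

Let $V_i$ consist of the ports of the hubs on $\mathcal T$, together with the ports on $\mathcal T_i$ of the non-hubs in $\operatorname{supp}Z_i$. The latter exist because $Z_i$ is a route. Hub ports are shared by all the $V_i$. Non-hub ports with different indices $i$ are regarded as different. In total there are at most $2|R|+2m(m-|R|)\le2m^2$ ports.

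The first lemma expresses every port linearly, up to the port of one hub.

**Lemma 4.5.** For each $p\in V_i$ there are a hub $h(p)$ and a vector $\ell_p\in\{0,\pm1\}^E$, supported in $R\cup\operatorname{supp}Z_i$, such that

$$p(D)=h(p)^s(D)+\ell_p(D)\qquad\text{for all }D\in\mathcal T_i .$$

For a hub $g$ we take $h(g^s)=h(g^t)=g$, $\ell_{g^s}=0$ and $\ell_{g^t}=-\chi_g$, independently of $i$.

*Proof.* Form a digraph whose nodes are the distinct functions on $\mathcal T_i$ given by the ports in $V_i$. It has an arc from $e^s$ to $e^t$ for each $e\in R\cup\operatorname{supp}Z_i$.

Each node preserves meets and equals $1$ at the empty top cut. It is therefore the indicator of a set $\{D\in\mathcal T_i:D\succeq a\}$. Distinct indicators of this form are linearly independent, because their matrix is triangular along a linear extension. By Lemma 2.3(1),

$$\sum_e (Z_i)_e\,(e^s-e^t)=0\quad\text{on }\mathcal T_i.$$

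Hence $Z_i$ satisfies flow conservation at every node.

Suppose that some weak component has no hub arc. All its arcs then carry positive flow, so it contains a directed cycle. Summing Lemma 2.3(1) around this cycle shows that no cut of $\mathcal T_i$ contains any of its elements. This contradicts the definition of a route.

So $p$ is joined to $g^s$, for some hub $g$, by a simple undirected path. Summing Lemma 2.3(1) with signs along this path gives $\ell_p$. ∎

Let $\mathcal T_{ij}$ be the set of cuts in $\mathcal T_i\cap\mathcal T_j$ that avoid $W$. By (C2) it is a sublattice. Write $p\to q$ if, for some $i$ and $j$, both ports lie in $V_i\cup V_j$ and $p\le q$ on $\mathcal T_{ij}$. The second lemma shows that these pairwise implications suffice.

**Lemma 4.6.** Under the hypothesis of Theorem 4.4, every hub $g$ has a chain $g^s\to\cdots\to g^t$.

*Proof.* Let $A$ be the set of ports reachable from $g^s$, and suppose that $g^t\notin A$. Say that a cut $D$ *fits* $i$ if $D\in\mathcal T_i$, $D\cap W=\emptyset$, and $p(D)=[\,p\in A\,]$ for all $p\in V_i$. We show by induction that for every nonempty $I\subseteq\{0,\dots,n\}$ some cut fits all $i\in I$. For the full index set this is a contradiction, since that cut contains $g$.

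Let $I=\{i,j\}$, possibly with $i=j$. Take ports $p\in A$ and $q\notin A$ in $V_i\cup V_j$. Since $p\not\to q$, there is $D_{pq}\in\mathcal T_{ij}$ with $p(D_{pq})=1$ and $q(D_{pq})=0$. Both kinds of ports occur, because $g^s,g^t\in V_i$. By Lemma 2.3(2), the cut $\bigvee_p\bigwedge_qD_{pq}$ fits $i$ and $j$.

Now let $|I|\ge3$. Choose distinct $i_1,i_2,i_3\in I$, and for $t=1,2,3$ a cut $D_t$ that fits all of $I\setminus\{i_t\}$. Put

$$C=(D_1\wedge D_2)\vee(D_1\wedge D_3)\vee(D_2\wedge D_3).$$

This cut lies in $\mathcal T$ and avoids $W$.

Fix $i\in I$. Two of the three cuts fit $i$, say $D_1$ and $D_2$. Their meet and join also fit $i$, and

$$D_1\wedge D_2\preceq C\preceq D_1\vee D_2$$

holds in every lattice. By Lemma 2.3(3), $C$ and $D_1$ contain the same elements of $R\cup\operatorname{supp}Z_i$. Thus $Z_i(C)=0$, and $C\in\mathcal T_i$. Since ports are monotone, $C$ fits $i$. ∎

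*Proof of Theorem 4.4.* Fix a hub $g$, and take a shortest chain from Lemma 4.6. It has fewer than $2m^2$ steps. Consider a step $p\to q$ witnessed by $i$ and $j$. By Lemma 4.5,

$$(\ell_q-\ell_p)(D)+h(q)^s(D)-h(p)^s(D)\ge0\qquad\text{for all }D\in\mathcal T_{ij}.\tag{1}$$

The pairs $(h(p),h(q))$ along the chain form a closed walk on $R$, from $g$ to $g$. Partition its steps into directed cycles, allowing loops. Each cycle has at most $k$ steps.

For each cycle, let $d$ be the sum of the vectors $\ell_q-\ell_p$ over its steps. Let $I$ be the set of nonzero indices that witness these steps. Then $|I|\le2k$, and property (2) holds. When inequality (1) is summed over the cycle, the hub terms cancel. This gives property (3).

Over all the cycles, these vectors telescope to $\ell_{g^t}-\ell_{g^s}=-\chi_g$. Their norms sum to at most $2m\cdot2m^2$. Collecting them for all hubs gives property (1). ∎

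### 4.4 Step 4: Updating the Routes

Let $q$ be a common denominator of the entries of $u$, and put $\alpha=1/(16k^2m^5)$. Start with an empty list of routes and repeat the following.

**(a)** For the current list, find a basic optimal solution of

$$\min\Big\{\delta:\ \sum_i\lambda_iZ_i+s=u+\delta\chi_R,\ \ \lambda,s,\delta\ge0\Big\}.$$

Keep only the routes with $\lambda_i>0$; there are at most $m$. If $\delta<1/(kq)$, accept.

**(b)** Put $\varepsilon=\delta/(2km^2)$ and $W=\{e:s_e\ge\varepsilon\}$. Call route $i$ *heavy* if $\lambda_i\ge\varepsilon$. For each set $I$ of at most $2k$ heavy routes, construct the window of

$$U(I)=\Big(W\cup\bigcup_{i\in I}\operatorname{supp}Z_i\Big)\setminus R.$$

**(c)** Solve

$$\min\Big\{\delta':\ \sum_i\lambda'_iZ_i+\sum_If_I\le u+\delta'\chi_R,\ \ f_I\in\operatorname{cone}H_{U(I)},\ \ \lambda',\delta'\ge0\Big\}.$$

Homogenizing the descriptions from Step 1 makes this a linear program of size $m^{O(k^2)}$. If $\delta'>(1-\alpha)\delta$, reject.

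**(d)** Rescale each nonzero $f_I$ into its window, apply Lemma 4.3, and add the resulting routes to the list.

**Lemma 4.7.** If $u\in K$, the algorithm never rejects.

*Proof.* Suppose that $D\in\mathcal T$ contains a hub, avoids $W$, and has $Z_i(D)=0$ for every heavy $i$. Every other route has $\lambda_i<\varepsilon$ and $Z_i(D)\le km$. Hence

$$u(D)+\delta\ \le\ \sum_i\lambda_iZ_i(D)+s(D)\ <\ km^2\varepsilon+m\varepsilon\ \le\ \delta .$$

This contradicts $u\in K$. So Theorem 4.4 applies to the heavy routes and $W$. Discard the vectors $d_j$ that are zero, and put

$$p_j=2\sum_{i\in I_j}Z_i+2\chi_W+\frac{d_j}{\|d_j\|_1}.$$

We check that $p_j\in H_{U(I_j)}$. If $D\in\mathcal T[I_j]$, then $p_j(D)\ge0$ by property (3). For every other $D\in\mathcal T$, the first two terms contribute at least $2$ and the last at least $-1$.

The entries of $p_j$ are at least $1$ on $U(I_j)$ and zero outside $U(I_j)\cup R$. On $R$ they are at least $-4k-1\ge-B$. All entries are at most $4k^2+3\le kB$. So $p_j$ lies in the window.

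Let $\mu_j=\alpha\delta\|d_j\|_1$. Then $\sum_j\mu_j\le4km^3\alpha\delta=\varepsilon/2$. Therefore

$$\lambda'_i=\lambda_i-2\sum_{j:\,i\in I_j}\mu_j$$

is nonnegative, and $2\big(\sum_j\mu_j\big)\chi_W\le s$. It follows that

$$\sum_i\lambda_i'Z_i+\sum_j\mu_jp_j=\sum_i\lambda_iZ_i+2\Big(\sum_j\mu_j\Big)\chi_W-\alpha\delta\chi_R\ \le\ u+(1-\alpha)\delta\chi_R .$$

So the program in (c) has value at most $(1-\alpha)\delta$. ∎

*Proof of Theorem 3.2.* Rejection is correct by Lemma 4.7. On acceptance we have $u+\delta\chi_R\in K$, so $u(D)\ge-k\delta>-1/q$ for all $D\in\mathcal T$. Since $u(D)$ is a multiple of $1/q$, it is nonnegative. Thus $u\in K$.

Initially $\delta\le1$. By Lemma 4.3, the value of (a) after an iteration is at most the value $\delta'$ found in (c). So there are $O(k^2m^5\log(2kq))$ iterations. Routes have entries between $-1$ and $k$, and every linear program is built afresh from the routes and $u$. Hence encoding lengths do not accumulate, and the time bound follows. ∎

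## 5 Abstract Networks and Other Ideal Clutters

Call a family of nonempty sets a *lattice family* if its minimal sets are the minimal cuts of a lattice satisfying (C1) and (C2). The *blocker* of a family consists of the minimal sets that meet all its members.

**Corollary 5.1.** Suppose that we can ask whether a set meets every member of a lattice family. Then, for nonnegative rational weights, we can find in polynomial time a minimum weight member and a maximum fractional packing, both for the family and for its blocker.

*Proof.* Apply Theorem 3.1 with $r\equiv1$. The vertices of $P$ are the members of the blocker. The blocking polyhedron $\{y\ge0: y^Tx\ge1\text{ for all }x\in P\}$ has the minimal cuts as its vertices, and its nontrivial facets are given by the vertices of $P$. Separation over it is optimization over $P$. Now apply Fact 2.2. ∎

An *abstract network* [Hoff74] is a nonempty family of nonempty linearly ordered sets, called *paths*, with the following switching property. If paths $Q$ and $Q'$ share an element $e$, then some path is contained in $Q_{\le e}\cup Q'_{\ge e}$. A *cover* is a set that meets every path. The relation between switching and lattices is due to Hoffman [Hoff78]. We include a proof of the direction that we need.

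**Lemma 5.2.** The minimal covers of an abstract network form a lattice satisfying (C1) and (C2).

*Proof.* For a cover $A$, let $\operatorname{first}(A)$ be the set of elements that occur as the first element of $A$ on some path. Define $\operatorname{last}(A)$ in the same way. Both are covers.

For minimal covers, put $D\preceq D'$ if every path meets $D$ no later than it meets $D'$. Equivalently, $\operatorname{first}(D\cup D')\subseteq D$. This relation is transitive, and it is antisymmetric by minimality.

Each $e\in D$ has a path $Q_e$ with $Q_e\cap D=\{e\}$. If $D\preceq D'\preceq D''$ and $e\in D\cap D''$, then $Q_e$ must first meet $D'$ at $e$. This proves (C1).

We claim that $D\preceq D'$ if and only if $\operatorname{last}(D\cup D')\subseteq D'$. Suppose that $D\preceq D'$, and that $e\in D\setminus D'$ is the last element of $D\cup D'$ on a path $Q$. Switching from $Q_e$ to $Q$ at $e$ gives a path that misses $D'$, a contradiction. The converse follows by reversing all paths.

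Now let $M=\operatorname{last}(\operatorname{first}(D\cup D'))$. Each $e\in M$ is the first element of $D\cup D'$ on some path $Q$, and the last element of $M$ on some path. Switching between the two gives a path that meets $M$ only in $e$. So $M$ is a minimal cover.

If $e\in M\setminus D$ were the last element of $M\cup D$ on some path, switching from $Q$ to that path would give a path that misses $D$. So $M\preceq D$, and likewise $M\preceq D'$. Since $M\subseteq D\cup D'$, every common lower bound of $D$ and $D'$ lies below $M$. Thus $M=D\wedge D'$. Joins are symmetric, and (C2) holds. ∎

Together with Corollary 5.1 this gives the following.

**Theorem 5.3.** In an abstract network, shortest path for nonnegative lengths, minimum cut, and maximum fractional flow can be solved in polynomial time. The only access needed is a yes/no test for whether a set contains a path.

The lattice structure is needed only locally. A clutter $\mathcal C$ is *ideal* if the covering polyhedron whose rows are the members of its blocker has integer vertices. For $C\in\mathcal C$ and $g\in C$, put

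$$\mathcal K(C,g)=\{D\setminus\{g\}: D\text{ is in the blocker of }\mathcal C,\ \ D\cap C=\{g\}\}.$$

This family equals $\{\emptyset\}$ exactly when $E\setminus\{g\}$ contains no member of $\mathcal C$. We then call it *trivial*.

**Theorem 5.4.** Let $\mathcal C$ be an ideal clutter, given by a test for whether a set contains a member. Suppose we know that one specified condition below holds:

1. every nontrivial $\mathcal K(C,g)$ is a lattice family; or
2. the blocker of every nontrivial $\mathcal K(C,g)$ is a lattice family.

Then, for nonnegative weights, a minimum weight member of $\mathcal C$ and of its blocker can be found in polynomial time.

*Proof.* Run the algorithm of Section 3 with $k=1$ and $c\ge0$. Before each general step, replace the current point by a member $C$ contained in it. Idealness takes the place of Fact 2.1, since the only boxes used are faces of the unit cube.

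A vector $d$ lies in the tangent cone at $\chi_C$ if and only if $d\ge0$ outside $C$ and

$$\min\{d(S):S\in\mathcal K(C,g)\}\ge-d_g\qquad\text{for all }g\in C.$$

A set $S\subseteq E\setminus C$ meets every member of $\mathcal K(C,g)$ exactly when $S\cup(C\setminus\{g\})$ contains a member of $\mathcal C$. Taking complements in $E\setminus C$ gives the corresponding test for the blocker of $\mathcal K(C,g)$. So Corollary 5.1 computes these minima in either case. The blocker of $\mathcal C$ is handled as in the proof of Corollary 5.1. ∎

The first condition holds for minimal $T$-joins, minimal dijoins and arborescences. Their blockers consist of $T$-cuts, directed cuts and rooted cuts. Fix the side on which each end of $g$ lies. The shores of the cuts that meet $C$ only in $g$ are then closed under union and intersection. This gives a lattice satisfying (C1) and (C2).

The second condition holds for the minimal edge sets that meet all odd cycles of a weakly bipartite graph. There $\mathcal K(C,g)$ consists of the paths in $E\setminus C$ between the ends of $g$. All four clutters are ideal; see [Sch03].

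## 6 General 0/1 Covering Systems

We now drop the lattice. Let

$$P=\{x\ge0:x(D)\ge r(D)\text{ for all }D\in\mathcal D\}$$

be nonempty, where $\mathcal D\subseteq 2^E$ is unknown and $r$ takes integer values in $[0,k]$. The first result descends to a minimal bad projection, an idea familiar from the theory of minimally non-ideal clutters [Sey90].

**Theorem 6.1.** If $P$ has integer vertices, then (P) can be solved with $\mathcal F$ in time polynomial in $m$, $k$, $|\mathcal D|$ and the encoding length of $c$.

*Proof.* We maintain valid inequalities $x(X)\ge\rho(X)$ with $X\in\mathcal D$ and $\rho(X)$ integer. Together with $x\ge0$ they define $P'\supseteq P$. Initially there are none.

For $X\subseteq E$, the projection $P_X$ of $P$ onto $X$ is defined by the rows contained in $X$. It has integer vertices. An integer vector lies in $P_X$ exactly when it passes $\mathcal F$ after the other coordinates are set to $k$. Define $P'_X$ likewise.

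Call a vertex of $P'_X$ *bad* if it is fractional or fails this test. A vertex of $P'_X$ that lies in $P_X$ is a vertex of $P_X$, and hence integer. So a bad vertex lies outside $P_X$.

Compute an optimal vertex of $P'$. If it is not bad, it solves (P). Otherwise we have a bad vertex $x$ of $P'_X$ with $X=E$. For each $e\in X$, write the restriction of $x$ to $X\setminus\{e\}$ as a convex combination of vertices of $P'_{X\setminus\{e\}}$ plus a nonnegative vector. If one of these vertices is bad, continue with that vertex and the smaller set.

When the descent stops, $x$ satisfies every row properly contained in $X$, but $x\notin P_X$. Hence $X\in\mathcal D$ and $r(X)\ge\lfloor x(X)\rfloor+1$. Raise $\rho(X)$ to this value and start again. There are at most $k|\mathcal D|$ such raises. ∎

With exponentially many rows, total dual integrality is not enough.

**Theorem 6.2.** For every even $m$ there is a family of TDI 0/1 covering systems on $m$ elements, with right sides at most $m/2$, that has the following property. Any randomized algorithm that makes $t$ queries at integer points finds a minimizer of $x(E)$ with probability at most $(t+1)2^{-m/2}$ on some system of the family. This holds even if each negative answer includes a violated row and its right side.

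*Proof.* Partition $E$ into pairs $B_1,\dots,B_{m/2}$, and fix a transversal $z=\{z_j\}$ of the pairs. For $Y\subseteq E$, let $s(Y)$ be the number of pairs contained in $Y$. The system has the rows

- $x(B_j)\ge1$ for every $j$, and
- $x(Y)\ge s(Y)+1$ for every $Y$ that meets all pairs and has $Y\cap B_j=\{z_j\}$ for some $j$.

*The oracle.* Let $x\ge0$ be integer. If its support misses a pair, return the first such pair. If the support meets all pairs and contains one of them, then $x$ is feasible. It is also feasible if its support is $z$. Otherwise the support is a transversal $z'\ne z$. Then return the violated row $x(E\setminus z')\ge1$.

Thus the answers do not depend on $z$ until a vector with support $z$ is queried. The unique integer minimizer of $x(E)$ is $\chi_z$. Choosing $z$ uniformly at random gives the probability bound. Once the system is shown to be TDI, $\chi_z$ is the unique minimizer over $P$ as well.

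*Total dual integrality.* Let $c\in\mathbb Z^E_+$. In pair $j$, call the cheaper element *light* and the other *heavy*, breaking ties arbitrarily. Let their costs be $a_j$ and $a_j+g_j$. Let $J$ be the set of $j$ for which $z_j$ is heavy, and put

$$\theta=\min\Big\{\min_j(a_j+g_j),\ \sum_{j\in J}g_j\Big\}.$$

Some feasible point has cost $\sum_ja_j+\theta$. It is either $z$, or all light elements together with one heavy element.

Choose sets $Y_1,\dots,Y_\theta$ that each contain all heavy elements. Omit the light element of pair $j$ from exactly $\min\{\theta,g_j\}$ of them. Since $\sum_{j\in J}\min\{\theta,g_j\}\ge\theta$, we can arrange that each set omits the light element of some pair in $J$. So each $Y_i$ is a row.

Give each $Y_i$ multiplier $1$, and give $B_j$ multiplier $a_j-\max\{\theta-g_j,0\}\ge0$. The load on the light element of pair $j$ is $a_j$. The load on the heavy element is $a_j+\min\{\theta,g_j\}$. So this integer dual solution is feasible, and its value is $\sum_ja_j+\theta$. ∎

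## 7 Final Thoughts

For lattice polyhedra of bounded rank, recognizing integer solutions is enough to optimize in polynomial time. We have not settled unbounded rank. Theorem 3.2 holds there too, but a tight cut may then contain many elements of $\operatorname{supp}v$. Theorem 6.2 shows that a polynomial algorithm would have to use more than total dual integrality.

Three further questions remain. Can the running time be improved to $f(k)\,m^{O(1)}$? Can an integral optimal cut packing be found from the same tests? Does Theorem 5.4 hold for every ideal clutter?

## References

[ACGT22] A. Abdi, G. Cornuéjols, B. Guenin, L. Tunçel. Testing idealness in the filter oracle model. arXiv:2202.07299.

[BBKYY24] M. Bárász, K. Bérczi, T. Király, Y. Yamaguchi, Y. Yokoi. Matroid intersection under minimum rank oracle. arXiv:2407.03229.

[BKYY22] K. Bérczi, T. Király, Y. Yamaguchi, Y. Yokoi. Matroid intersection under restricted oracles. arXiv:2209.14516.

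[BP75] K. A. Baker, A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143 (1975).

[EFMS26] T. Ezra, M. Feldman, M. Molina, M. Schlesinger. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397.

[FP12] S. Fujishige, B. Peis. Lattice polyhedra and submodular flows. *Japan J. Indust. Appl. Math.* 29 (2012).

[Fr99] A. Frank. Increasing the rooted-connectivity of a digraph by one. *Math. Programming* 84 (1999).

[FT87] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7 (1987).

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[Hoff74] A. J. Hoffman. A generalization of max flow–min cut. *Math. Programming* 6 (1974).

[Hoff78] A. J. Hoffman. On lattice polyhedra III: blockers and anti-blockers of lattice clutters. *Math. Programming Study* 8 (1978).

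[HS78] A. J. Hoffman, D. E. Schwartz. On lattice polyhedra. *Proc. Fifth Hungarian Colloquium on Combinatorics*, North-Holland, 1978.

[Mat22] J. Matuschke. Decomposition of probability marginals for security games in max-flow/min-cut systems. arXiv:2211.04922.

[Mc96] S. T. McCormick. A polynomial algorithm for abstract maximum flow. *Proc. SODA*, 1996.

[MP11] S. T. McCormick, B. Peis. A primal-dual algorithm for weighted abstract cut packing. *Proc. IPCO*, 2011.

[Oki26] T. Oki. Weighted matroid intersection under minimum rank oracle. arXiv:2611.10701.

[Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[Sey90] P. D. Seymour. On Lehman's width-length characterization. In *Polyhedral Combinatorics*, DIMACS Series 1, 1990.

[SWZ95] A. S. Schulz, R. Weismantel, G. M. Ziegler. 0/1-integer programming: optimization and augmentation are equivalent. *Proc. ESA*, 1995.
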